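\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\nx}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\release}{\mathbin{\mathsf{R}}}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\up}{{\uparrow}}
\newcommand{\PV}{\mathbb{P}}
\newcommand{\TPV}{\PV^{\circ}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\HF}{\mathfrak{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\THT}{\ensuremath{\mathrm{THT}}}
\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}}
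\newcommand{\ITLe}{\ensuremath{\mathrm{ITL^e}}}
\newcommand{\ITLp}{\ensuremath{\mathrm{ITL^p}}}
\newcommand{\ITLbd}[1]{\ensuremath{\mathrm{ITL}^{\mathrm{BD}_{#1}}}}

\title{A Short Proof of the Invariance of Temporal Safe Beliefs\\ in Logics of Bounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe beliefs describe answer sets through consistency and entailment in a monotonic logic.
Cabalar et al.\ (2026) proved that their temporal version is the same in all intermediate temporal logics
lying between \ITLbd{n}, the logic of persistent frames of depth at most $n$,
and the temporal logic of here-and-there, \THT.

We give a short, self-contained proof of this theorem for arbitrary theories.
It consists of choosing one world of a Kripke model and carrying out one induction on formulas.
The proof works for every class of persistent frames without infinite ascending chains that contains the \THT\ frame.
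We also show that neither persistence nor the chain condition can be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Logic programs have been combined with the operators of linear-time temporal logic (\LTL; \citealp{pnueli})
since the 1980s~\citep{abadi}.
For answer set programming, a standard combination is temporal equilibrium logic~\citep{aguado}.
It extends the equilibrium logic of \citet{pearce06} by selecting minimal models
in the temporal logic of here-and-there (\THT; \citealp{tht}).

Answer sets can also be described by entailment instead of minimisation.
\citet{pearce99} did so for disjunctive programs, using intuitionistic logic,
and \citet{osorio} treated propositional theories by means of \emph{safe beliefs}.
One guesses a set $T$ of atoms, assumes $\neg\neg p$ for the atoms in $T$ and $\neg p$ for the others,
and accepts the guess if the extended theory is consistent and entails $T$.
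They showed by syntactic means that all proper intermediate logics accept the same guesses.

Extending an earlier conference paper~\citep{lpnmr}, \citet{source} obtained the temporal counterpart.
Their base logic \ITLbd{n} is that of the persistent frames of \citet{itl}, restricted to depth at most $n$.
Their main theorem (Theorem~3 there) says that all intermediate temporal logics $\X$ with
$\ITLbd{n}\subseteq\X\subseteq\THT$ give a theory the same temporal safe beliefs.
Their proof, the only earlier one we know, has several stages.
Consistency is reduced to \LTL.
For entailment, a model is first rebuilt so as to have one maximal world per instant,
which requires both confluence conditions to be verified again.
An induction on depth then contracts parts of the rebuilt model to \THT\ models.
Both transformations rely on an invariance theorem of \citet{itl},
used for a notion of bisimulation with eight clauses.

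In this paper, we replace these stages by one lemma with a direct proof.
Given a world that satisfies the extended theory but not $T$, we move up to a maximal such world $v$.
We label $v$ ``here'', label all worlds strictly above it ``there'',
and let each of these worlds carry its label along its own timeline.
An induction on formulas, performed in the original model, shows that this describes a \THT\ countermodel.
The same induction transfers consistency.

The idea of reducing to two levels at a world above which $T$ already holds is due to
\citet[Lemmas~11 and~14]{source}, and our choice of $v$ is the maximal-counterexample form of their induction.
Earlier, \citet[Lemma~18]{dejongh} read here-and-there models off Kripke countermodels
for propositional programs with nested expressions.
Our induction follows the textbook proof that p-morphisms preserve truth~\citep{chagrov}.
What we add is that a labelling of the initial instant suffices.
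This removes the rebuilt model, the bisimulation theorem, the separate reduction to \LTL,
and the auxiliary results on how depth and maximality evolve in time.

Section~\ref{sec:logics} fixes the logics, and Section~\ref{sec:main} contains the proof.
Section~\ref{sec:limits}, on which the proof does not depend, shows that its hypotheses are needed.
In particular, the theorem does not extend to the logics \ITLe\ and \ITLp, two cases left open by \citet{source}.
Section~\ref{sec:conclusions} concludes, and two routine verifications are given in the appendix.

\section{Intuitionistic and Intermediate Temporal Logics}\label{sec:logics}

Fix a non-empty countable set $\PV$ of atoms. Formulas are given by
\[
\varphi ::= p\in\PV \mid \bot \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \varphi\to\varphi
\mid \nx\varphi \mid \varphi\until\varphi \mid \varphi\release\varphi ,
\]
with $\neg\varphi:=\varphi\to\bot$ and $\square\varphi:=\bot\release\varphi$.
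A \emph{theory} is any set of formulas, finite or not.

A \emph{frame} $(W,\peq,S)$ is a non-empty partial order with a function $S\colon W\to W$
such that $w\peq v$ implies $S(w)\peq S(v)$ (\emph{forward confluence}).
Write $\up w:=\{v\mid w\peq v\}$.
The frame is \emph{persistent} if, moreover, each element of $\up S(w)$ is $S(v)$ for some $v\in\up w$
(\emph{backward confluence}).
Together, the two conditions say that $\up S(w)=S(\up w)$.
By iteration, persistent frames satisfy
\begin{equation}\label{eq:persistent}
\up S^i(w)=\{S^i(v)\mid v\in\up w\}\qquad\text{for all } w\in W \text{ and } i\ge0 .
\end{equation}
A frame has \emph{depth at most $n$} if none of its chains has more than $n$ worlds.
It is \emph{Noetherian} if it has no infinite chain $w_0\prec w_1\prec\cdots$ or, equivalently,
if every non-empty set of worlds has a maximal element.
Frames of depth at most $n$ are Noetherian.

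A \emph{model} $\M$ is a frame with a valuation $V\colon W\to2^{\PV}$ such that $w\peq v$ implies $V(w)\subseteq V(v)$.
An atom $p$ holds at $w$ iff $p\in V(w)$, the constant $\bot$ holds nowhere,
and $\wedge$ and $\vee$ are evaluated classically at each world. The remaining clauses are:
\begin{enumerate}
\item $\M,w\models\varphi\to\psi$ iff every $v\in\up w$ that satisfies $\varphi$ satisfies $\psi$;
\item $\M,w\models\nx\varphi$ iff $\M,S(w)\models\varphi$;
\item $\M,w\models\varphi\until\psi$ iff, for some $k\ge0$, $\M,S^k(w)\models\psi$ and $\M,S^j(w)\models\varphi$ for all $j<k$;
\item $\M,w\models\varphi\release\psi$ iff, for all $k\ge0$, $\M,S^k(w)\models\psi$ or $\M,S^j(w)\models\varphi$ for some $j<k$.
\end{enumerate}
A world satisfies a theory if it satisfies all its members. We omit $\M$ when it is clear.

\begin{proposition}[Monotonicity; \citealp{itl}]\label{prop:mono}
If $w\peq v$ and $\M,w\models\varphi$, then $\M,v\models\varphi$.
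\end{proposition}

Let $\K$ be a class of frames. A \emph{$\K$-model} is a model on a frame in $\K$.
A theory $\Gamma$ is \emph{$\K$-consistent} if it holds at some world of some $\K$-model.
We write $\Gamma\models_\K\Delta$ if, in every $\K$-model, every world satisfying $\Gamma$ satisfies $\Delta$.
A frame \emph{validates} the formulas that hold at all its worlds under all valuations,
and the \emph{logic} of $\K$ is the set of formulas validated by all its frames.
The logics of all frames, of persistent frames, and of persistent frames of depth at most $n$
are denoted by \ITLe, \ITLp, and \ITLbd{n}, respectively. Thus $\LTL=\ITLbd{1}$.

\subsection{Temporal Here-and-There and Equilibrium Models}

The \emph{\THT\ frame} $\HF$ has worlds $\mathbb{N}\times\{0,1\}$,
with $(i,k)\peq(j,l)$ iff $i=j$ and $k\le l$, and with $S(i,k)=(i+1,k)$.
It is persistent and has depth two. Its logic is \THT, and the models on it are the \emph{\THT\ models}.

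The set of \emph{temporal atoms} is $\TPV:=\{\nx^ip\mid p\in\PV,\ i\ge0\}$.
The \emph{trace} $\tr(w)$ of a world in a model is the set of temporal atoms that it satisfies.
For $H\subseteq T\subseteq\TPV$, let $\tuple{H,T}$ be the \THT\ model with
\[
V(i,0)=\{p\mid \nx^ip\in H\}\qquad\text{and}\qquad V(i,1)=\{p\mid\nx^ip\in T\}.
\]
The model $\tuple{T,T}$ is a \emph{temporal equilibrium model} of $\Gamma$
if $H=T$ is the one and only subset of $T$ with $\tuple{H,T},(0,0)\models\Gamma$.

\subsection{Intermediate Temporal Logics}

Following \citet{source}, an \emph{intermediate temporal logic} is a set $\X$ of formulas with
$\ITLbd{n}\subseteq\X\subseteq\LTL$, for some $n\ge1$,
that is closed under modus ponens, uniform substitution, and necessitation for $\nx$ and $\square$.
Consistency and entailment in $\X$ refer to the class of \emph{$\X$-frames}:
the persistent frames of depth at most $n$ that validate $\X$.
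The next observation, which we shall not need, shows that over an infinite alphabet
these are simply all the frames that validate $\X$.

\begin{observation}\label{obs:frames}
If $\PV$ is infinite, every frame validating \ITLbd{n} is persistent and has depth at most $n$.
\end{observation}

\section{Invariance of Temporal Safe Beliefs}\label{sec:main}

For a theory $\Gamma$ and a set $T\subseteq\TPV$, put
\[
\Gamma_T:=\Gamma\cup\{\nx^i\neg\neg p\mid\nx^ip\in T\}\cup\{\nx^i\neg p\mid\nx^ip\in\TPV\setminus T\}.
\]

\begin{definition}[after \citealp{source}]
The set $T$ is a \emph{$\K$-temporal safe belief} of $\Gamma$ (\emph{$\K$-safe}, for short)
if $\Gamma_T$ is $\K$-consistent and $\Gamma_T\models_\K T$.
We say \emph{$\X$-safe} when $\K$ is the class of $\X$-frames, and \emph{$\HF$-safe} when $\K=\{\HF\}$.
\end{definition}

All the work is done in the following lemma.

\begin{lemma}\label{lem:main}
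Let $\M$ be a model on a persistent Noetherian frame, and let $\M,w\models\Gamma_T$.
Then some world $z$ of some \THT\ model $\N$ satisfies $\Gamma_T$ and is such that
$\N,z\models T$ iff $\M,w\models T$.
\end{lemma}

\begin{proof}
\emph{Choosing a world.}
If $w\models T$, let $v:=w$.
Otherwise, let $v$ be a maximal element of $\{x\in\up w\mid x\not\models T\}$.
In both cases $v\models T$ iff $w\models T$, and every world strictly above $v$ satisfies $T$,
by monotonicity in the first case and by maximality in the second.
Also by monotonicity, every $x\in\up v$ satisfies $\Gamma_T$,
so the assumptions $\nx^i\neg p$ give $\tr(x)\subseteq T$.

\smallskip
\emph{Labelling.}
Let $\N:=\tuple{\tr(v),T}$.
For $x\in\up v$, put $h(x):=1$ if $x\models T$, and $h(x):=0$ otherwise.
Only $v$ can have label $0$. For all $x\in\up v$ and $i\ge0$, we have in $\N$
\begin{equation}\label{eq:labels}
\up(i,h(x))=\{(i,h(y))\mid y\in\up x\}.
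\end{equation}
If $h(x)=1$, this holds by monotonicity.
If $h(x)=0$, then $x=v$ and we only need a world strictly above $v$.
Take $\nx^jp\in T$ with $S^j(v)\not\models p$.
As $S^j(v)\models\neg\neg p$, some world above $S^j(v)$ satisfies $p$.
By~\eqref{eq:persistent}, it is $S^j(y)$ for some $y\in\up v$, and necessarily $y\neq v$.

\smallskip
\emph{Induction on formulas.}
We show that every formula $\varphi$ satisfies
\begin{equation}\label{eq:truth}
\M,S^i(x)\models\varphi\quad\text{iff}\quad\N,(i,h(x))\models\varphi
\qquad\text{for all } x\in\up v \text{ and } i\ge0 .
\end{equation}
\begin{itemize}
\item For atoms, this is the definition of $\N$, since $\tr(x)=T$ if $h(x)=1$ and $x=v$ if $h(x)=0$.
The cases of $\bot$, $\wedge$ and $\vee$ are immediate.
\item For $\nx$, $\until$ and $\release$, the two sides apply the same clause to the immediate subformulas
along the sequences $(S^j(x))_{j\ge i}$ and $((j,h(x)))_{j\ge i}$.
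By the induction hypothesis, these sequences agree term by term on those subformulas.
\item For $\psi\to\chi$, the left side says, by~\eqref{eq:persistent},
that $S^i(y)\models\psi$ implies $S^i(y)\models\chi$ for all $y\in\up x$.
The right side says, by~\eqref{eq:labels},
that $(i,h(y))\models\psi$ implies $(i,h(y))\models\chi$ for all $y\in\up x$.
These statements are equivalent by the induction hypothesis.
\end{itemize}
Taking $x=v$ and $i=0$ in~\eqref{eq:truth}, the world $z:=(0,h(v))$ satisfies the same formulas as $v$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\K$ be a class of persistent Noetherian frames with $\HF\in\K$.
For every theory $\Gamma$, the $\K$-safe sets of $\Gamma$ are exactly its $\HF$-safe sets.
\end{theorem}

\begin{proof}
A set $T$ is safe for a class iff, in the models on that class,
some world satisfies $\Gamma_T$ and no world satisfies $\Gamma_T$ without satisfying $T$.
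A world of either kind exists in a $\K$-model iff one exists in a \THT\ model:
from left to right by Lemma~\ref{lem:main}, and from right to left because $\HF\in\K$.
\end{proof}

The theorem we set out to prove is a special case.

\begin{theorem}[\citealp{source}, Theorem~3]\label{thm:main}
For every theory $\Gamma$, all intermediate temporal logics $\X$ with $\ITLbd{n}\subseteq\X\subseteq\THT$
for some $n$ yield the same $\X$-temporal safe beliefs of $\Gamma$, namely its $\HF$-safe sets.
\end{theorem}

\begin{proof}
The $\X$-frames are persistent and Noetherian.
Since $p\vee\neg p\notin\THT$, we have $n\ge2$, and since $\X\subseteq\THT$, the frame $\HF$ validates $\X$.
So $\HF$ is an $\X$-frame, and Theorem~\ref{thm:general} applies.
\end{proof}

For completeness, we also recover the link with equilibrium models established by \citet{source}.

\begin{corollary}\label{cor:equilibrium}
For $\K$ as in Theorem~\ref{thm:general}, a set $T$ is $\K$-safe for $\Gamma$
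iff $\tuple{T,T}$ is a temporal equilibrium model of $\Gamma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:general}, we may take $\K=\{\HF\}$.
It suffices to consider the world $(0,0)$.
Indeed, given a world $(i,k)$ of a \THT\ model, an induction on formulas shows that
$(i+j,\max(k,l))$ satisfies the same formulas as the world $(j,l)$ of $\tuple{\tr(i,k),\tr(i,1)}$.
Now the world $(0,0)$ of a model $\tuple{H,T'}$ satisfies the assumptions added to $\Gamma$ in $\Gamma_T$ iff $T'=T$,
and in that case it satisfies $T$ iff $H=T$.
Hence $T$ is $\HF$-safe iff $\{H\subseteq T\mid\tuple{H,T},(0,0)\models\Gamma\}=\{T\}$.
\end{proof}

\section{Two Limits of the Invariance Theorem}\label{sec:limits}

Lemma~\ref{lem:main} uses the chain condition to choose $v$, and persistence through~\eqref{eq:persistent}.
Neither can be dropped from Theorem~\ref{thm:general}.
In the examples below, $\HF$-safety is checked by Corollary~\ref{cor:equilibrium},
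and atoms that are not mentioned are false everywhere.

\subsection{Infinite Ascending Chains}

\begin{proposition}\label{prop:itlp}
For $\Gamma=\{\neg\neg\square p\to\square p\}$, the set $T=\{\nx^ip\mid i\ge0\}$ is $\HF$-safe.
It is safe neither for the class of persistent frames (\ITLp) nor for the class of all frames (\ITLe).
\end{proposition}

\begin{proof}
Every model $\tuple{H,T}$ satisfies $\neg\neg\square p$ at $(0,0)$, so it satisfies $\Gamma$ there iff $H=T$.
For the second claim, we reuse the persistent model with which \citet[Figure~6]{source}
separate consistency in \ITLp\ from consistency in \LTL.
Its worlds are $\mathbb{N}\times\mathbb{N}$, with order and successor given by the same clauses as in $\HF$,
and $p$ holds at $(i,k)$ iff $i<k$.
Then $\neg\neg p$ holds everywhere, while $\square p$, and hence $\neg\neg\square p$, holds nowhere.
So $(0,0)$ satisfies $\Gamma_T$ but not $p$.
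\end{proof}

With infinitely many atoms, any infinite ascending chain gives a counterexample.

\begin{proposition}\label{prop:chain}
Let $\PV$ be infinite, and let $\K$ contain a frame that is not Noetherian.
Then some theory has an $\HF$-safe set that is not $\K$-safe.
\end{proposition}

\begin{proof}
Enumerate $\PV$ without repetitions as $p_0,p_1,\dots$, and let
\[
\Gamma:=\{\square((p_j\to p_{j+1})\to p_j)\mid j\ge0\},\qquad T:=\TPV .
\]
Clearly $\tuple{T,T},(0,0)\models\Gamma$.
If $\nx^ip_j\notin H$, then the world $(i,0)$ of $\tuple{H,T}$ satisfies $p_j\to p_{j+1}$ but not $p_j$,
so $\Gamma$ fails at $(0,0)$. Thus $T$ is $\HF$-safe.

Next, take $w_0\prec w_1\prec\cdots$ in a frame of $\K$, with the monotone valuation $V(x):=\{p_j\mid x\not\peq w_j\}$.
Any world falsifying $p_j$ lies below $w_{j+1}$, where $p_j$ is true and $p_{j+1}$ is false.
Therefore $\neg\neg p_j$ and $(p_j\to p_{j+1})\to p_j$ hold everywhere.
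So $w_0$ satisfies $\Gamma_T$ but not $p_0$.
\end{proof}

\subsection{Frames without Backward Confluence}

\begin{proposition}\label{prop:backward}
For $\Gamma=\{\neg\neg\nx p\to\nx p\}$, the set $T=\{\nx p\}$ is $\HF$-safe,
but it is not safe for the class of all frames of depth at most two.
\end{proposition}

\begin{proof}
Every model $\tuple{H,T}$ satisfies $\neg\neg\nx p$ at $(0,0)$, so it satisfies $\Gamma$ there iff $H=T$.
Now take four worlds $a,b,c,d$ whose only strict inequality is $b\prec c$.
Let $S(a)=b$ and $S(b)=S(c)=S(d)=d$, and make $p$ true at $c$ only.
The world $a$ is maximal and falsifies $\nx p$, so it falsifies $\neg\neg\nx p$ and satisfies $\Gamma$.
It also satisfies $\nx\neg\neg p$, and $\nx^i\neg p$ for all $i\ne1$.
Hence $a$ satisfies $\Gamma_T$ but not $T$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have derived the invariance theorem of \citet{source} directly from the satisfaction relation.
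Besides monotonicity, the proof needs two facts:
non-empty sets of worlds have maximal elements,
and the worlds above $S^i(w)$ are the images under $S^i$ of those above $w$.
The value of the depth bound plays no part.

Over an infinite alphabet, Theorem~\ref{thm:general} and Proposition~\ref{prop:chain} give an exact criterion.
A class of persistent frames containing $\HF$ has the same safe beliefs as $\HF$, for all theories,
iff all its frames are Noetherian.
The theory in Proposition~\ref{prop:chain} is infinite,
and we have not determined the corresponding criterion for finite theories.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
We use induction on $\varphi$.
Atoms are covered by the condition on $V$, implications by $\up v\subseteq\up w$,
and $\bot$, $\wedge$ and $\vee$ are immediate.
For the temporal operators, forward confluence gives $S^k(w)\peq S^k(v)$ for all $k$.
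Each immediate subformula true at $S^k(w)$ is therefore true at $S^k(v)$,
and the three temporal clauses use these truth values only positively.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:frames}]
Let $\mathit{bd}_1:=p_1\vee\neg p_1$ and $\mathit{bd}_{m+1}:=p_{m+1}\vee(p_{m+1}\to\mathit{bd}_m)$, with distinct atoms $p_m$.
A partial order validates $\mathit{bd}_n$ iff it has depth at most $n$~\citep{chagrov}, which gives the depth bound.

By~\eqref{eq:persistent}, \ITLbd{n} also contains $(\nx p\to\nx q)\to\nx(p\to q)$.
Given $S(w)\peq u$ in a frame validating this formula, make $p$ true exactly on $\up u$ and $q$ exactly on $\up u\setminus\{u\}$.
Then $w\not\models\nx(p\to q)$, so some $v\in\up w$ satisfies $\nx p$ but not $\nx q$.
This means that $S(v)=u$.
\end{proof}

\end{document}
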